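\documentclass[3p]{elsarticle}
\usepackage{amsmath,amsfonts}
\usepackage{tikz}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newproof{pf}{Proof}
\newcommand{\U}{\mathcal{U}}
\tikzset{vertex/.style={circle,fill=black,inner sep=1.2pt}}

\begin{document}

\begin{frontmatter}
\title{A short proof of the characterization of simple graphs that
  support unsatisfiable \mbox{$2$-CNFs}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A $2$-CNF is supported on a simple graph if its variables are the
vertices and it has one two-literal clause on each edge. Karve and
Hirani proved that a finite simple graph supports an unsatisfiable
$2$-CNF exactly when it has the butterfly, the bowtie, $K_4$ or
$K_{1,1,3}$ as a topological minor, and that these four graphs are
minimal. We give a short, self-contained proof. The main step is to
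follow the edges leaving one vertex until they reach one cycle. In a
connected graph of minimum degree at least two that avoids the four
graphs, this shows that some vertex of degree at most three lies on
every cycle. Any $2$-CNF on such a graph can be satisfied greedily. We
close by comparing the argument with earlier ones.
\end{abstract}
\end{frontmatter}

\section{Introduction}\label{sec:intro}

A propositional sentence is \emph{satisfiable} if some assignment of
truth values to its variables makes it true. A \emph{literal} is a
variable $x$ or its negation $\neg x$. A \emph{$2$-CNF} is a finite
conjunction of \emph{clauses} $(p\vee q)$, where $p$ and $q$ are
literals. Satisfiability of $2$-CNFs is decidable in polynomial time, as
shown by Krom~\cite{Krom}, and even in linear time~\cite{EIS,APT}. The
question considered here is structural. If one knows only which pairs of
variables share a clause, and no pair shares two, when is the sentence
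certain to be satisfiable?

Karve and Hirani~\cite{KH} answered this with a list of four forbidden
topological minors. Their proof studies the effect of subdivision and
edge contraction on satisfiability, divides graphs according to their
number of independent cycles, and enumerates fifteen ways of joining
three triangles. The finer problem of classifying minimally
unsatisfiable $2$-CNFs up to isomorphism was later solved by
Abbasizanjani and Kullmann~\cite{AK}.

The same question arises in graph coloring. A clause forbids one pair of
values on an edge, so the graphs supporting only satisfiable $2$-CNFs
are the single-conflict $2$-colorable graphs of Dvo\v{r}\'ak, Esperet,
Kang and Ozeki~\cite{DEKO}. For the related notion of adapted list
coloring, Kostochka and Zhu~\cite{KZ} showed that a connected graph of
minimum degree at least two is adaptably $2$-choosable exactly when it
is a cycle or a theta graph (three internally disjoint paths with the
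same ends). Casselgren and Eriksson~\cite[Proposition~2.3]{CE} deduce,
by a further case analysis, that the same description holds for
single-conflict $2$-colorability. This is another form of the
characterization in~\cite{KH}.

We prove the full theorem of Karve and Hirani without using any of these
results. Section~\ref{sec:prelim} fixes the terminology.
Section~\ref{sec:in} produces the unsatisfiable sentences, and
Section~\ref{sec:out} gives a greedy rule for satisfying sentences. The
simplification lies mainly in Section~\ref{sec:structure}, where
Lemma~\ref{lem:spokes} finds all four obstructions by looking at one
vertex and one cycle. The characterization is Theorem~\ref{thm:main} in
Section~\ref{sec:complete}. In Section~\ref{sec:conclusion} we say which
ingredients are borrowed and which steps of the earlier proofs have been
removed.

\section{Preliminaries}\label{sec:prelim}

All graphs are finite and simple. Multigraphs, which may have loops and
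parallel edges, are needed only in Section~\ref{sec:in}. The multigraph
associated with a $2$-CNF has the variables as its vertices and, for
each clause $(p\vee q)$, one edge joining the variables of $p$ and $q$.
The $2$-CNF is \emph{supported} on this multigraph. We allow variables
that occur in no clause, so isolated vertices are permitted, and the
empty conjunction is true. As in~\cite{KH}, let
\[
  \U=\{\,G : G\text{ is a simple graph supporting an unsatisfiable
  $2$-CNF}\,\}.
\]
A $2$-CNF on a simple graph has no repeated clause and no variable
repeated within a clause, so it is automatically \emph{reduced} in the
sense of~\cite{KH}.

A \emph{subdivision} of a multigraph is obtained by replacing an edge
$uv$ with two edges $uz$ and $zv$, where $z$ is a new vertex, zero or
more times. If $G$ has a subgraph isomorphic to a subdivision of $F$,
then $F$ is a \emph{topological minor} of $G$, and we say for short that
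$G$ \emph{contains} $F$. This relation is transitive. The topological
minor is \emph{proper} if it is not isomorphic to $G$. A \emph{minimal
unsatisfiability graph} is a graph in $\U$ with no proper topological
minor in $\U$. A set of such graphs is \emph{complete} if every graph in
$\U$ contains one of them.

Let $M$ consist of the following four graphs.
\begin{center}
\setlength{\tabcolsep}{1.5em}
\begin{tabular}{cccc}
\begin{tikzpicture}[scale=0.8]
  \draw (0,0)--(-0.9,0.5)--(-0.9,-0.5)--(0,0)--(0.9,0.5)--(0.9,-0.5)--cycle;
  \foreach \p in {(0,0),(-0.9,0.5),(-0.9,-0.5),(0.9,0.5),(0.9,-0.5)}
    \node[vertex] at \p {};
\end{tikzpicture}
&
\begin{tikzpicture}[scale=0.8]
  \draw (0,0)--(-0.9,0.5)--(-0.9,-0.5)--(0,0)--(1,0)--(1.9,0.5)--(1.9,-0.5)--(1,0);
  \foreach \p in {(0,0),(-0.9,0.5),(-0.9,-0.5),(1,0),(1.9,0.5),(1.9,-0.5)}
    \node[vertex] at \p {};
\end{tikzpicture}
&
\begin{tikzpicture}[scale=0.8]
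  \draw (90:0.8)--(210:0.8)--(330:0.8)--cycle;
  \foreach \t in {90,210,330}
    {\draw (0,0)--(\t:0.8); \node[vertex] at (\t:0.8) {};}
  \node[vertex] at (0,0) {};
\end{tikzpicture}
&
\begin{tikzpicture}[scale=0.8]
  \draw (-0.9,0)--(0.9,0);
  \foreach \h in {0.4,0.8,1.2}
    {\draw (-0.9,0)--(0,\h)--(0.9,0); \node[vertex] at (0,\h) {};}
  \node[vertex] at (-0.9,0) {}; \node[vertex] at (0.9,0) {};
\end{tikzpicture}
\\
butterfly & bowtie & $K_4$ & $K_{1,1,3}$
\end{tabular}
\end{center}
In a simple graph, two cycles with exactly one common vertex form a
subdivision of the butterfly. Two disjoint cycles together with a
shortest path between them form a subdivision of the bowtie. Four
internally disjoint paths between two vertices form a subdivision of
$K_{1,1,3}$, since at most one of them is a single edge.

\section{Graphs that belong to $\U$}\label{sec:in}

\begin{lem}\label{lem:in}
Every graph that contains a member of $M$ is in $\U$.
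\end{lem}

\begin{pf}
Consider the sentences
\begin{align*}
S_1&=(x\vee x)\wedge(\neg x\vee\neg x),\\
S_2&=(x\vee x)\wedge(\neg x\vee\neg y)\wedge(y\vee y),\\
S_3&=(a\vee b)\wedge(b\vee c)\wedge(c\vee d)\wedge(d\vee a)
     \wedge(\neg a\vee\neg c)\wedge(\neg b\vee\neg d),\\
S_4&=(x\vee y)\wedge(x\vee\neg y)\wedge(\neg x\vee y)
     \wedge(\neg x\vee\neg y).
\end{align*}
Clearly $S_1$, $S_2$ and $S_4$ are unsatisfiable. So is $S_3$: its last
two clauses make one of $a,c$ false and one of $b,d$ false, and these
two variables violate one of the first four clauses. The four members of
$M$ are, in order, subdivisions of the multigraphs of $S_1,\dots,S_4$.

Subdividing an edge corresponds to replacing its clause $(p\vee q)$ with
$(p\vee z)\wedge(\neg z\vee q)$ for a new variable $z$. The new clauses
imply the old one, so the sentence stays unsatisfiable. It also stays
unsatisfiable when we add vertices, and edges carrying arbitrary
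clauses.\qed
\end{pf}

\section{Graphs that do not belong to $\U$}\label{sec:out}

\begin{lem}\label{lem:greedy}
If a graph $G$ has a vertex $v$ of degree at most three such that $G-v$
is a forest, then $G\notin\U$.
\end{lem}

\begin{pf}
Take any $2$-CNF supported on $G$. One of the two values of $v$
satisfies all but at most one of the clauses at $v$. Give $v$ this
value. If a clause is left over, on the edge $vu$ say, give $u$ the
value that satisfies it. Root each tree of $G-v$, using $u$ as a root if
it is defined. Give every non-root vertex the value that satisfies the
clause on the edge to its parent, and give the roots other than $u$
arbitrary values. Each variable has been assigned once, and every clause
is satisfied.\qed
\end{pf}

\section{Structure of graphs that contain no member of $M$}
\label{sec:structure}

\begin{lem}\label{lem:spokes}
Let $G$ be a connected graph of minimum degree at least two that
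contains no member of $M$, and let $C$ be a cycle of $G$. Then every
vertex off $C$ has degree two, and every vertex on $C$ has degree at
most three.
\end{lem}

\begin{pf}
Since $G$ is connected and contains neither the butterfly nor the
bowtie,
\begin{equation}\label{eq:two}
  \text{any two cycles of $G$ have at least two common vertices.}
\end{equation}
Fix a vertex $v$ and put $X=V(C)\setminus\{v\}$. By~\eqref{eq:two},
every cycle meets $X$, so $G-X$ is a forest.

For each edge at $v$, leave $v$ along that edge and keep walking, never
going back along the edge just used, until $X$ is reached. The walk can
always continue, because all degrees are at least two. It cannot repeat
a vertex while it is in the forest $G-X$, so it does reach $X$, and it
is a path. Call the $\deg v$ paths so obtained \emph{spokes}. Their
interior vertices lie off $C$. Since paths in a forest are determined by
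their ends, two spokes meet only in $v$ and possibly in a common last
vertex. The picture shows the possibilities that we now exclude, with
$C$ drawn as a circle.

\begin{center}
\setlength{\tabcolsep}{1.5em}
\begin{tabular}{cccc}
\begin{tikzpicture}[baseline=0pt]
  \draw (0,0) circle (0.7);
  \draw[thick] (0,0) to[bend left=50] (90:0.7);
  \draw[thick] (0,0) to[bend right=50] (90:0.7);
  \node[vertex] at (90:0.7) {};
  \node[vertex,label=below:$v$] at (0,0) {};
\end{tikzpicture}
&
\begin{tikzpicture}[baseline=0pt]
  \draw (0,0) circle (0.7);
  \foreach \t in {90,210,330}
    {\draw[thick] (0,0)--(\t:0.7); \node[vertex] at (\t:0.7) {};}
  \node[vertex,label=below:$v$] at (0,0) {};
\end{tikzpicture}
&
\begin{tikzpicture}[baseline=0pt]
  \draw (0,0) circle (0.7);
  \foreach \t in {50,130}
    {\draw[thick] (270:0.7)--(\t:0.7); \node[vertex] at (\t:0.7) {};}
  \node[vertex,label=below:$v$] at (270:0.7) {};
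\end{tikzpicture}
&
\begin{tikzpicture}[baseline=0pt]
  \draw (0,0) circle (0.7);
  \draw[thick] (270:0.7) to[bend left=35] (90:0.7);
  \draw[thick] (270:0.7) to[bend right=35] (90:0.7);
  \node[vertex] at (90:0.7) {};
  \node[vertex,label=below:$v$] at (270:0.7) {};
\end{tikzpicture}
\\
butterfly & $K_4$ & butterfly & $K_{1,1,3}$
\end{tabular}
\end{center}

Suppose that $v$ is off $C$ and $\deg v\ge3$. Two spokes with the same
last vertex would form a cycle meeting $C$ only there, contrary
to~\eqref{eq:two}. So three spokes end at three different vertices of
$C$, and with $C$ they form a subdivision of $K_4$, a contradiction.

Suppose that $v$ is on $C$ and $\deg v\ge4$. Take two spokes whose first
edges are not in $C$, and let $a$ and $b$ be their last vertices. If
$a\ne b$, then $v,a,b$ divide $C$ into three arcs. Closing the spokes
with the arcs $av$ and $bv$ gives two cycles meeting only in $v$,
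contrary to~\eqref{eq:two}. So $a=b$, and the two spokes and the two
arcs of $C$ from $v$ to $a$ form a subdivision of $K_{1,1,3}$, again a
contradiction.\qed
\end{pf}

\begin{cor}\label{cor:vertex}
Let $G$ be as in Lemma~\ref{lem:spokes}, and let $v$ be a vertex of
maximum degree. Then $\deg v\le3$ and $G-v$ is a forest.
\end{cor}

\begin{pf}
Having minimum degree at least two, $G$ has a cycle, so $\deg v\le3$ by
Lemma~\ref{lem:spokes}. If $\deg v=3$, that lemma puts $v$ on every
cycle. If $\deg v=2$, then $G$ is itself a cycle.\qed
\end{pf}

\section{The four graphs are complete and minimal}\label{sec:complete}

\begin{thm}[Karve and Hirani {\cite[Theorem~20 and Corollary~21]{KH}}]
\label{thm:main}
A finite simple graph supports an unsatisfiable $2$-CNF if and only if
it has a member of $M$ as a topological minor. The members of $M$ are
exactly the minimal unsatisfiability graphs. Thus $M$ is the unique
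complete set of such graphs.
\end{thm}

\begin{pf}
The ``if'' part is Lemma~\ref{lem:in}. For the converse, let $G\in\U$,
and let $H\in\U$ be a subgraph of $G$ with as few vertices as possible.
Then $H$ is connected, since clauses in different components can be
satisfied independently. It has no vertex $u$ of degree at most one,
since we could satisfy the clauses on $H-u$ and then use $u$ to satisfy
its own clause, if any. If $H$ contained no member of $M$, then
Corollary~\ref{cor:vertex} and Lemma~\ref{lem:greedy} would give
$H\notin\U$. So $H$, and hence $G$, contains a member of $M$.

It follows that every minimal unsatisfiability graph belongs to $M$.
Conversely, suppose that some $F\in M$ has a proper topological minor
$F'\in\U$. As $F$ has no isolated vertices, $F'$ has fewer edges than
$F$. Since $F'$ contains a member of $M$, the graph $F$ contains a
member of $M$ with fewer edges than itself. The butterfly and $K_4$ have
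six edges and the other two graphs have seven, so the bowtie or
$K_{1,1,3}$ contains $K_4$ or the butterfly. But neither contains $K_4$,
as each has only two vertices of degree at least three. Neither contains
the butterfly, as the two cycles of the bowtie are disjoint and every
cycle of $K_{1,1,3}$ passes through both vertices of degree four. Hence
every member of $M$ is minimal.\qed
\end{pf}

\section{Conclusion -- relation between this proof and earlier work}
\label{sec:conclusion}

\subsection{Borrowed ingredients}

The argument of Lemma~\ref{lem:in} is that of Karve and Hirani. The
sentences $S_1$, $S_2$ and $S_4$ appear in~\cite[Remark~22]{KH}, the
sentence $S_3$ is their $K_4$ example up to renaming literals, and the
subdivision step is one direction of~\cite[Theorem~4]{KH}.
Lemma~\ref{lem:greedy} combines two known ideas. One is to give a vertex
of degree three its majority value, as is done for $K_4-e$
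in~\cite[Lemma~10]{KH}. The other is to orient the edges and make each
vertex responsible for its outgoing edge, which goes back in coloring to
Kratochv\'il, Tuza and Voigt~\cite{KTV}; see also~\cite{DEKO}. Removing
leaves and then excluding two cycles with at most one common vertex are
steps in the characterization of $2$-choosable graphs by Erd\H{o}s,
Rubin and Taylor~\cite{ERT}.

\subsection{Steps that are no longer needed}

Compared with~\cite{KH}, the proof uses no edge contraction, never
undoes a subdivision, and does not count independent cycles.
Lemma~\ref{lem:greedy} replaces the separate treatments of trees, cycles
and $K_4-e$. Lemma~\ref{lem:spokes} replaces four structural lemmas,
including the list of fifteen configurations. Minimality is deduced from
completeness by counting edges, with no inspection of the subgraphs of
the four graphs.

The route through~\cite{KZ,CE} first determines the adaptably
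$2$-choosable graphs, and then checks cycles and theta graphs against
arbitrary conflicts by cases. Here no list coloring is involved, and
theta graphs never have to be identified or examined. This comparison
rests on the account in~\cite{CE}; we have not examined the detailed
proofs to which it refers. The statement of Lemma~\ref{lem:spokes} is
evident once the graph is known to be a cycle or a theta graph. What we
contribute is its direct proof from the forest
$G-(V(C)\setminus\{v\})$, and the observation that no more structure is
needed.

\subsection{Computational complexity}

The proof gives a linear-time test for membership in $\U$, as does the
description in~\cite{CE}. Delete vertices of degree at most one for as
long as possible; this does not affect membership. In each remaining
component $H$, choose a vertex $v$ of maximum degree. By
Lemmas~\ref{lem:in} and~\ref{lem:greedy} and
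Corollary~\ref{cor:vertex}, the graph lies outside $\U$ exactly when, in
every such component, $\deg v\le3$ and $H-v$ is a forest.

\end{document}
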